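\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Aff}{\mathbb{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bfun}{\mathrm{B}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Unif}{\operatorname{Unif}}
\newcommand{\BetaD}{\operatorname{Beta}}

\title{Arithmetic One-Liners for the Beta and Other Semialgebraic Distributions, and the Constants They Need}
\author{Claude}
\date{Autonomous unpublished manuscript}

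\begin{document}
\maketitle

\begin{abstract}
For rational $a$, the only transcendental ingredient in Greaves's $\BetaD(a,1-a)$ one-liner is the constant $\pi$. We ask whether it is needed.
We prove that a density $f/Z$, with $f$ semialgebraic over $\Q$, can be sampled exactly from finitely many uniforms by a fixed number of arithmetic operations and comparisons, with rational constants, if and only if $1/Z$ is a Kontsevich--Zagier period. Allowing algebraic operations changes nothing, and the criterion holds over every real field of constants.
Thus $\pi$ can be removed exactly when $1/\pi$ is a period, which is conjectured to be false.
For two uniforms the answer is unconditional: for rational $a,b>0$, the $\BetaD(a,b)$ law is a semialgebraic function of two uniforms with algebraic constants if and only if $a$ or $b$ is an integer.
\end{abstract}

\section{Introduction}

Rejection samplers often use nothing but algebra. A uniform point in a disc is obtained by drawing from a square until $x^2+y^2<1$, and J\"ohnk's method \cite{johnk} for $\BetaD(a,b)$ is algebraic when the shapes are rational. Neither needs a normalizing constant, but both need an unbounded loop. An \emph{extended one-liner} \cite{devroye96} for a law $P$ has no loop. It is a fixed expression, with reuse of intermediate values allowed, such that
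\[
T(U_1,\dots,U_k)\sim P,\qquad U_i\overset{\mathrm{i.i.d.}}{\sim}\Unif(0,1).
\]

Greaves \cite{greaves1} removed the loop from J\"ohnk's method for $\BetaD(a,1-a)$, with a generator that uses three uniforms and a variant that uses two. Elementary one-liners for all Gamma and Beta laws followed \cite{greaves2,devroye26}. The later generators apply transcendental functions to the uniforms, but for rational $a$ the original one does not. It is algebraic except for the coefficient
\[
\frac{\sin(\pi a)}{\pi a(1-a)},
\]
an algebraic multiple of $1/\pi$. So a transcendental constant appeared when the loop was removed. We ask whether this was forced, and more generally which constants a loopless algebraic sampler must contain.

To state the question, fix a subfield $K\subseteq\R$. A set is \emph{$K$-semialgebraic} if it is a Boolean combination of polynomial inequalities with coefficients in $K$, and a map is $K$-semialgebraic if its graph is. We use the basic properties of these sets freely \cite{bcr}. We compare two models, both with exact real arithmetic.
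\begin{itemize}
\item An \emph{arithmetic one-liner over $K$} is an extended one-liner with constants in $K$ and operators in $\{+,-,\times,/,\operatorname{sign}\}$, where $x/0=0$. Equivalently, $T$ is rational over $K$ on each of finitely many $K$-semialgebraic pieces. We call such maps \emph{arithmetic}.
\item An \emph{algebraic one-liner over $K$} is any $K$-semialgebraic map $T$. It may take roots, solve polynomial systems, and use real constants algebraic over $K$.
\end{itemize}
For rational $a$, both $\BetaD(a,1-a)$ generators in \cite{greaves1} are algebraic over $\Q(\pi)$. A \emph{$K$-period} is a number $\int_{\R^m}w$, where $m\ge1$ and $w$ is integrable and $K$-semialgebraic. The $K$-periods form a ring containing every real number algebraic over $K$. The $\Q$-periods, or simply \emph{periods}, are the real periods of Kontsevich and Zagier \cite{kz}.

Our main result, Theorem~\ref{thm:main}, says that for $K$-semialgebraic $f$, the density $f/Z$ has a one-liner over $K$, in either model, exactly when $1/Z$ is a $K$-period. For the disc, and for $\BetaD(a,1-a)$ with rational $a$, the need for a transcendental constant is therefore equivalent to the conjecture that $1/\pi$ is not a period (see \cite{kz,waldschmidt}). We do not prove that conjecture. We do prove, in Theorem~\ref{thm:two}, that every algebraic two-uniform generator for a Beta law with nonintegral rational shapes needs a transcendental constant. Appendix~\ref{sec:three} shows that the same statement for three uniforms would imply the transcendence of $\pi\log2$.

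Our generator is an acceptance-complement method \cite{kp}. The idea of replacing the normalizing constant in such a method by a bounded unbiased estimator is due to Greaves \cite{greaves2}; we build the estimator from a randomly shifted grid, as in \cite{cp}. Devroye \cite{devroye26} gives a loopless method for log-concave densities on the line, given a mode and an oracle for the normalized density. With unbounded loops, fair bits already produce an event of probability $1/\pi$ \cite{fps}. Viu-Sos \cite{viusos} used resolution of singularities to write periods as volumes of bounded sets, and Lemma~\ref{lem:param} refines this to a piecewise rational parametrization of the measure. We know of no earlier work on which constants a one-liner requires.

\section{The Generator for a Semialgebraic Density}
\label{sec:generator}

Let $f:\R^d\to[0,\infty)$ be $K$-semialgebraic with $0<Z=\int f<\infty$, and put $n=d+1$. Lemma~\ref{lem:param} below gives a $K$-semialgebraic set $S\subseteq(0,1)^n$ and an arithmetic map $\Phi$ that carries the uniform law on $S$ to $f/Z$. The volume $v$ of $S$ is a rational multiple of $Z$.

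It remains to sample from $S$. Since $v>0$, the set $S$ contains a cube $Q$ with rational vertices and volume $q>0$. As $(v-q)/v<1$, we can choose $0<\eta<1/v$ with
\begin{equation}
(v-q+\eta)(1/v+\eta)\le1.
\label{eq:slack}
\end{equation}
For $U$ uniform on $(0,1)^n$ and a Borel set $A\subseteq(0,1)^n$, let $N_L(A)$ be the number of points of the grid $(j+U)/L$, $j\in\{0,\dots,L-1\}^n$, that lie in $A$. Each grid point is uniform on its own cell, so
\begin{equation}
\E N_L(A)=L^n\vol(A).
\label{eq:grid}
\end{equation}
If $1/Z$ is a $K$-period, Lemma~\ref{lem:estimator} gives an integer $L$ and an arithmetic one-liner $W$ over $K$ with
\begin{equation}
L^{-n}N_L(S\setminus Q)\le v-q+\eta,\qquad |W-1/v|\le\eta,\qquad \E W=1/v,
\label{eq:choices}
\end{equation}
where the inequalities hold for every value of the uniforms. With these choices the generator is as follows.

\begin{algorithm}[H]
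\caption{Generator for $f/Z$, when $1/Z$ is a $K$-period}
\label{alg:main}
\begin{algorithmic}[1]
\State Draw $U\sim\Unif((0,1)^n)$, $Y_0\sim\Unif(Q)$, $V\sim\Unif(0,1)$ and $W$, independently
\State Let $Y_1,\dots,Y_N$ be the grid points $(j+U)/L$ that lie in $S\setminus Q$
\State $I\gets\lceil VL^n/W\rceil$ if $V\le NW/L^n$, else $I\gets0$
\State \textbf{return} $\Phi(Y_I)$
\end{algorithmic}
\end{algorithm}

Since $N\le L^n$ and $L$ is fixed, lines 2 and 3 take a fixed number of arithmetic operations and comparisons. That number depends on $f$, and we make no claim of efficiency.

\begin{theorem}
\label{thm:main}
Let $K$ be a subfield of $\R$, and let $f:\R^d\to[0,\infty)$ be $K$-semialgebraic with $0<Z=\int f<\infty$. The following are equivalent:
\begin{enumerate}
\item[(i)] $f/Z$ has an arithmetic one-liner over $K$;
\item[(ii)] $f/Z$ has an algebraic one-liner over $K$;
\item[(iii)] $1/Z$ is a $K$-period.
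\end{enumerate}
\end{theorem}

The proof uses three lemmas. The first does most of the work: $f$ may be unbounded along arbitrary algebraic sets, and we must concentrate mass near these sets without taking roots.

\begin{lemma}
\label{lem:param}
Let $f:\R^d\to[0,\infty)$ be integrable and $K$-semialgebraic. There are a $K$-semialgebraic set $S\subseteq(0,1)^{d+1}$, an arithmetic map $\Phi$ over $K$, and a rational $\lambda>0$ such that
\[
\int_A f=\lambda\vol\bigl(S\cap\Phi^{-1}(A)\bigr)\qquad\text{for all Borel }A\subseteq\R^d.
\]
\end{lemma}

\begin{proof}
All polynomials, varieties and rational maps below are defined over $K$, but points may have arbitrary real coordinates. Write $J\psi$ for the Jacobian determinant of $\psi$, and put $\psi^*F=(F\circ\psi)|J\psi|$.

Call a function $F\ge0$ \emph{tame} on $\Omega\subseteq\R^d$ if there are an integer $M$ and finitely many rational maps $\varphi_j:\R^d\dashrightarrow\R^d$ such that almost every $x\in\Omega$ can be written as
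\[
x=\varphi_j(w),\qquad w\in(-M,M)^d,\qquad \varphi_j\text{ regular at }w,\qquad \varphi_j^*F(w)\le M.
\]
A bounded function is tame on a bounded set. Tameness passes to finite unions of sets, and to functions bounded almost everywhere by a constant multiple of $F$. Since smooth maps send null sets to null sets, the chain rule gives the following.
\begin{quote}
$(*)$ If $\psi:\R^d\dashrightarrow\R^d$ is rational and regular on $\Omega$, and $\psi^*F$ is tame on $\Omega$, then $F$ is tame on $\psi(\Omega)$.
\end{quote}
Steps 1--3 show that $f$ is tame on $\R^d$, and Step 4 deduces the lemma.

\medskip\noindent
\emph{Step 1. Let $h_1,\dots,h_r$ be polynomials that vanish at $u\in\R^d$ and have independent differentials there. If $\epsilon_1,\dots,\epsilon_r>0$, then $F=\prod_i|h_i|^{\epsilon_i-1}$ is tame near $u$.}

We use induction on the total number of doublings needed to make every $\epsilon_i$ at least $1$. If none is needed, $F$ is bounded near $u$. Otherwise we may assume $\epsilon_1<1$. Put $h=h_1$, and choose a coordinate vector $e$ for which the partial derivative $h_e$ is nonzero at $u$. For an integer $c$, consider the perturbed Newton maps
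\[
\psi_\pm(x)=x+\frac{-h(x)\pm c\,h(x)^2}{h_e(x)}\,e.
\]
We have $h(x+te)=h(x)+th_e(x)+t^2R(x,t)$ for a polynomial $R$. Hence
\begin{equation}
h\circ\psi_\pm=h^2g_\pm,\qquad g_\pm(u)=\pm c+R(u,0)/h_e(u)^2,
\label{eq:fold}
\end{equation}
with $g_\pm$ regular at $u$. Take $c$ so large that $g_+(u)>0>g_-(u)$.

The map $\psi_\pm$ changes only the $e$-coordinate. Differentiating \eqref{eq:fold} in that direction gives $(h_e\circ\psi_\pm)J\psi_\pm=(h^2g_\pm)_e$, so $J\psi_\pm=O(|h|)$ near $u$. For $i\ge2$, write $h_i\circ\psi_\pm$ as a polynomial $h_i^\pm$ divided by a power of $h_e$. Since $\psi_\pm$ fixes $\{h=0\}$ pointwise near $u$, the differentials of $h_i\circ\psi_\pm$ and $h_i$ at $u$ agree on $\ker dh$. Thus $h,h_2^\pm,\dots,h_r^\pm$ vanish at $u$ with independent differentials, and near $u$
\[
\psi_\pm^*F=O\Bigl(|h|^{2\epsilon_1-1}\prod_{i\ge2}|h_i^\pm|^{\epsilon_i-1}\Bigr).
\]
By induction, $\psi_\pm^*F$ is tame on a neighborhood $\Omega_\pm$ of $u$.

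Use $h$ and the other $d-1$ coordinates $x'$ as local coordinates at $u$. Then $\psi_\pm$ reads $(h,x')\mapsto(h^2g_\pm,x')$. By the intermediate value theorem, $\psi_+(\Omega_+)\cup\psi_-(\Omega_-)$ is a neighborhood of $u$. Now apply $(*)$.

\medskip\noindent
\emph{Step 2. Let $X$ be obtained from $\Aff^d$ by finitely many blow-ups with smooth centers. Every real point of $X$ is $\sigma(u)$ for a rational map $\sigma:\Aff^d\dashrightarrow X$ that is regular and \'etale at some $u\in\R^d$.}

This is the argument of Gromov \cite{gromov} and of Bodn\'ar, Hauser, Schicho and Villamayor \cite{bhsv}. We repeat it to keep track of the field. Blow-ups commute with \'etale base change, so by induction it suffices to treat one blow-up of a Zariski open subset of $\Aff^d$ along a smooth center $C$. Let $p$ be a real point of the blow-up over $x_0\in\R^d$. We may assume that $x_0\in C$ and that $C$ has pure dimension $m\le d-2$, since otherwise the blow-up is an isomorphism near $x_0$. Then $p$ is the normal direction of a real vector $z\notin T_{x_0}C$.

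Let $\overline C$ be the Zariski closure of $C$ in $\Aff^d$. Consider three subsets of $\mathbb P^{d-1}(\CC)$: the points at infinity of $\overline C$, the directions from $x_0$ to the other points of $\overline C$, and the directions in $T_{x_0}C\oplus\CC z$. Each has dimension at most $m$, so a generic $(d-m-2)$-plane misses all three. Rational matrices are Zariski dense, so we can take this plane to be the projectivized kernel of a linear surjection $\Lambda:\Aff^d\to\Aff^{m+1}$ over $\Q$.

Then $\Lambda|_{\overline C}$ is finite, and its fiber over $\Lambda x_0$ is the reduced point $x_0$. By Nakayama's lemma, it is a closed immersion over a Zariski open set, defined over $K$, that contains $\Lambda x_0$. Choose rational linear coordinates $(s,y)$ with $s=\Lambda x$. Near $x_0$, the ideal of $C$ is then generated by $h(s)$ and the entries of $y-r(s)$, where $h$ is a polynomial and $r$ is regular at $\Lambda x_0$. At that point $\ker dh=\Lambda(T_{x_0}C)$, so $dh(\Lambda z)\ne0$. Therefore $p$ lies in the standard chart
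\[
(s,t)\longmapsto\bigl(s,\;r(s)+h(s)t\bigr)
\]
of the blow-up, and this chart is the required $\sigma$.

\medskip\noindent
\emph{Step 3. The function $f$ is tame on $\R^d$.}

The maps that invert some of the coordinates preserve the hypotheses on $f$ under pullback. By $(*)$, it therefore suffices to prove tameness on $[-1,1]^d$.

The function $f$ satisfies a nontrivial relation $\sum_{i=0}^D a_i(x)f(x)^i=0$ with polynomial coefficients. Omit the indices with $a_i\equiv0$. At a point where $f>0$ and no $a_i$ vanishes, the largest term is, in absolute value, at most $D$ times the second largest. So almost every point of $\{f>0\}$ lies in one of the $K$-semialgebraic sets
\[
A_{ij}=\bigl\{f>0,\ a_ia_j\ne0,\ 1/D\le|a_j/a_i|\,f^{\,j-i}\le D\bigr\},\qquad i<j.
\]
Let $H$ be the product of the $a_i$ and of the nonzero polynomials defining the $A_{ij}$. By Hironaka's theorem \cite{hironaka}, there is a composition $\rho:X\to\Aff^d$ of blow-ups with smooth centers such that $\{H\circ\rho=0\}$ and the exceptional locus together form a simple normal crossings divisor.

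Fix $p\in X(\R)$, take $\sigma$ and $u$ from Step 2, and put $\psi=\rho\circ\sigma$. Near $u$, the pullback of the divisor is $\{h_1\cdots h_r=0\}$, with $h_l$ as in Step 1. The function $J\psi$, and the composition with $\psi$ of each factor of $H$, is a monomial in the $h_l$ times a function regular and nonzero at $u$. Take a small box around $u$ in analytic coordinates extending the $h_l$. The signs of the $h_l$ divide it into $2^r$ open orthants. On each orthant $\psi$ is injective, and the image is contained in or disjoint from each $A_{ij}$.

If the image lies in some $A_{ij}$, then on that orthant $\psi^*f$ lies between two positive multiples of $\prod_l|h_l|^{\epsilon_l-1}$, for some rational $\epsilon_l$. Its integral there is at most $\int f<\infty$, so every $\epsilon_l$ is positive. On the other orthants, $\psi^*f=0$ almost everywhere. Hence $\psi^*f=O(\prod_l|h_l|^{\epsilon-1})$ almost everywhere near $u$, for some $\epsilon>0$.

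By Step 1 and $(*)$, $f$ is tame on the image under $\rho$ of a neighborhood of $p$. Since $\rho$ is proper, finitely many such neighborhoods cover the real points of $\rho^{-1}([-1,1]^d)$.

\medskip\noindent
\emph{Step 4. Construction of $S$ and $\Phi$.}

Let $M$ and $\varphi_1,\dots,\varphi_k$ witness that $f$ is tame on $\R^d$. Consider the pairs $(j,w)$ such that $w\in(-M,M)^d$, $\varphi_j$ is regular at $w$, and $0<\varphi_j^*f(w)\le M$. On this set, the fibers of $(j,w)\mapsto\varphi_j(w)$ are discrete and semialgebraic, hence finite. By Sard's theorem, the image contains almost every point of $\{f>0\}$. Let $G$ be the $K$-semialgebraic set formed by the lexicographically least point of each fiber, and put
\[
S_0=\bigcup_{j=1}^k\bigl\{(w,t):(j,w)\in G,\ 0<t-(j-1)M<\varphi_j^*f(w)\bigr\}.
\]
Define $\Phi_0(w,t)=\varphi_j(w)$ for $(j-1)M<t<jM$. By change of variables, $\Phi_0$ carries Lebesgue measure on $S_0$ to $f(x)\,\mathrm dx$. Rescaling the box $(-M,M)^d\times(0,kM)$ to the unit cube gives $S$, $\Phi$ and $\lambda$.
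\end{proof}

\begin{lemma}
\label{lem:estimator}
If $A\subseteq(0,1)^n$ is semialgebraic, then $L^{-n}N_L(A)\to\vol(A)$ as $L\to\infty$, uniformly in $U$. For every $K$-period $c$ and every $\eta>0$, there is an arithmetic one-liner $W$ over $K$ with $\E W=c$ and $|W-c|\le\eta$.
\end{lemma}

\begin{proof}
The error $|L^{-n}N_L(A)-\vol(A)|$ is at most the total volume of the grid cells that meet the boundary of $A$. The boundary is a compact null set, so this tends to $0$.

Write $c=\int w$ and apply Lemma~\ref{lem:param} to the positive and negative parts of $w$. This gives $c=\lambda_+\vol(S_+)-\lambda_-\vol(S_-)$, with $\lambda_\pm$ rational and $S_\pm$ two $K$-semialgebraic subsets of some cube $(0,1)^m$. By \eqref{eq:grid} and the first part,
\[
W=L^{-m}\bigl(\lambda_+N_L(S_+)-\lambda_-N_L(S_-)\bigr)
\]
has the required properties for large $L$.
\end{proof}

\begin{lemma}
\label{lem:marginal}
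Suppose an absolutely continuous law on $\R^d$ has an algebraic one-liner over $K$ with $k>d$ uniforms. Then it is the first marginal of a $K$-semialgebraic probability density on $\R^d\times\R^{k-d}$.
\end{lemma}

\begin{proof}
The one-liner $T$ is $C^1$ on an open $K$-semialgebraic set of full measure in the cube. By the semialgebraic Sard theorem, the set where $\operatorname{rank}DT<d$ has null image. It is itself null, because the law is absolutely continuous.

At each remaining point $u$, let $I(u)$ be the first set of $k-d$ indices for which $G_I(u)=(T(u),(u_i)_{i\in I})$ has nonzero Jacobian at $u$. The map $G(u)=G_{I(u)}(u)$ is $K$-semialgebraic with finite fibers, and so their size is bounded. By the area formula, $G(U_1,\dots,U_k)$ has the density
\[
h(z)=\sum_{u:\,G(u)=z}\bigl|JG_{I(u)}(u)\bigr|^{-1},
\]
which is $K$-semialgebraic.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
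Arithmetic maps are semialgebraic, so (i) implies (ii).

Assume (ii). After adding unused uniforms if necessary, Lemma~\ref{lem:marginal} gives a $K$-semialgebraic $h\ge0$ with
\begin{equation}
\int h(x,y)\,\mathrm dy=f(x)/Z
\label{eq:marginal}
\end{equation}
for almost every $x$. Comte, Lion and Rolin \cite{clr} proved that, in a globally subanalytic family of sets, the parameters with finite volume form a globally subanalytic set, on which the volume is a polynomial in globally subanalytic functions and their logarithms. Applied to the region under $h(x,\cdot)$, this shows that the left side of \eqref{eq:marginal} is continuous on a dense open set. So is the right side. Hence \eqref{eq:marginal} holds at every point of some ball on which $f>0$. At a rational point $x_0$ of that ball,
\[
\frac1Z=\int\frac{h(x_0,y)}{f(x_0)}\,\mathrm dy,
\]
which proves (iii).

Assume (iii), and run Algorithm~\ref{alg:main}. By \eqref{eq:slack} and \eqref{eq:choices}, $W>0$ and $NW/L^n\le1$. Given $U$ and $W$, each of $Y_1,\dots,Y_N$ is therefore selected with probability $W/L^n$. For Borel $A\subseteq S\setminus Q$, independence and \eqref{eq:grid} give
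\[
\mathbb P(Y_I\in A)=\E[W]\,\E[L^{-n}N_L(A)]=\vol(A)/v.
\]
It follows that $\mathbb P(I=0)=1-(v-q)/v=q/v$, and on this event $Y_I$ is uniform on $Q$. Thus $Y_I$ is uniform on $S$, and $\Phi(Y_I)$ has density $f/Z$. This proves (i).
\end{proof}

\begin{remark}[Removing a rejection loop]
Rejection from the cube samples $S$ in $1/v$ trials on average. Theorem~\ref{thm:main} says that this loop can be removed without new constants exactly when its expected length is a $K$-period. The acceptance probability $v$ always is one.
\end{remark}

\section{Generators with Two Uniforms}
\label{sec:two}

The appendix of \cite{greaves1} generates $\BetaD(a,1-a)$ from two uniforms. For that number of uniforms we can show, without any conjecture, that algebraic constants are not enough.

\begin{theorem}
\label{thm:two}
Let $a,b>0$ be rational. Then $\BetaD(a,b)$ has an algebraic one-liner over $\Q$ with two uniforms if and only if $a$ or $b$ is an integer.
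\end{theorem}

We use W\"ustholz's theorem on closed paths \cite{wustholz} (see also \cite{hw}): if $\xi$ is a closed regular $1$-form on a smooth quasi-projective variety $X$, both defined over $\overline\Q$, and $\delta\in H_1(X(\CC),\mathbb Z)$, then $\int_\delta\xi$ is zero or transcendental. This covers disconnected smooth curves, by passing to the product of the components.

With two uniforms, the distribution function is an area, and so an integral along paths on a curve. These paths need not be closed. We produce a closed one by analytic continuation, in the spirit of Newton's argument that the area cut from an oval is not algebraic.

\begin{lemma}
\label{lem:monodromy}
Let $T:(0,1)^2\to\R$ be $\Q$-semialgebraic, and let $F(x)=\mathbb P(T(U_1,U_2)\le x)$. Suppose the restriction of $F$ to an open interval $I$ continues analytically along every path in the complement of a finite subset of $\CC$. If continuation along some loop turns $F$ into $F+\tau$, for a constant $\tau\ne0$, then $\tau$ is transcendental.
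\end{lemma}

\begin{proof}
Put $S_x=\{u\in(0,1)^2:T(u)\le x\}$. The set $\{(x,u):u\in S_x\}$ is defined by sign conditions on finitely many nonzero polynomials over $\Q$. Let $P(x,u)$ be the squarefree part of their product, and let
\[
D_x=\{u\in\CC^2:P(x,u)=0\}.
\]
For all but finitely many $x$, this is a reduced affine curve. Let $C_x$ be its normalization, let $E_x\subset C_x$ be the finite preimage of its singular points, and let $\xi$ be the pullback of $u_1\,\mathrm du_2$ to $C_x$.

Spread out the smooth completion of the generic curve over $\Q(x)$. This gives a finite set $\Sigma\subset\CC$ outside which the completions of the $C_x$ form a smooth projective family, in which the points at infinity and the sets $E_x$ form disjoint finite \'etale covers of $\CC\setminus\Sigma$. Enlarge $\Sigma$ to contain the singularities of the continuation of $F$. By Ehresmann's theorem, the groups $H_1(C_x,E_x;\mathbb Z)$ form a local system on $\CC\setminus\Sigma$. The integral of $\xi$ over a flat local section is holomorphic in $x$.

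For real $x\notin\Sigma$, the set $S_x$ is, up to a null set, a union of bounded components of $\R^2\setminus D_x$. Their oriented boundaries add up to a cycle on $D_x$. This lifts to a chain on $C_x$ with boundary in $E_x$, and so defines a class $\gamma_x\in H_1(C_x,E_x;\mathbb Z)$. By Green's theorem,
\[
F(x)=\operatorname{area}(S_x)=\int_{\gamma_x}\xi.
\]

Choose a rational $x_0\in I\setminus\Sigma$ and a disc $\Delta\subset\CC\setminus\Sigma$ centered at $x_0$ with $\Delta\cap\R\subset I$. There are only countably many flat sections over $\Delta$. One of them, say $\gamma$, therefore equals $\gamma_x$ for uncountably many real $x\in\Delta$. By the identity theorem, $\int_\gamma\xi$ is the analytic extension of $F$ to $\Delta$.

We may take the given loop $\ell$ to be based at $x_0$ and to avoid $\Sigma$. It permutes the finite set $E_{x_0}$, so some power $\ell^m$, $m\ge1$, fixes that set pointwise. Then $\ell^m\gamma-\gamma$ has zero boundary, and is the image of a class $\delta\in H_1(C_{x_0},\mathbb Z)$. Continuing along $\ell^m$ gives
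\[
m\tau=\int_{\ell^m\gamma}\xi-\int_\gamma\xi=\int_\delta\xi.
\]
Since $x_0$ is rational, $C_{x_0}$ and $\xi$ are defined over $\Q$. By W\"ustholz's theorem, the nonzero number $m\tau$ is transcendental.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $F$ be the $\BetaD(a,b)$ distribution function on $(0,1)$. If $b$ is an integer, $F(x)$ is $x^a$ times a polynomial over $\Q$. Then $F^{-1}(U_1)$ is an algebraic one-liner over $\Q$. The case of integer $a$ is symmetric.

Now suppose that neither is an integer, and put $\alpha=e^{2\pi ia}$ and $\beta=e^{2\pi ib}$. The function $F$ continues along every path in $\CC\setminus\{0,1\}$. Near $0$, it is $x^a$ times a holomorphic function. Near $1$, the function $1-F$ is $(1-x)^b$ times a holomorphic function. The loops around $0$ and $1$ therefore act by the affine maps
\[
F\mapsto\alpha F,\qquad F\mapsto\beta F+1-\beta.
\]
One of their commutators is translation by $(1-\alpha)(1-\beta)$. This number is algebraic and nonzero, so Lemma~\ref{lem:monodromy} excludes a one-liner over $\Q$ with two uniforms.
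\end{proof}

\section{Further Consequences}
\label{sec:consequences}

We now apply Theorem~\ref{thm:main}, with no limit on the number of uniforms.

\paragraph{One constant suffices.}
Let $f$ be $\Q$-semialgebraic. Taking $K=\Q(Z)$ shows that $f/Z$ has an arithmetic one-liner whose constants are $Z$ and rational numbers. If $Z$ is algebraic, then $1/Z$ is a period, and rational constants are enough.

\paragraph{Roots are not needed.}
An absolutely continuous law with an algebraic one-liner over $K$ has an arithmetic one-liner over $K$, even if its density is not semialgebraic. To see this, apply Theorem~\ref{thm:main} with $Z=1$ to the density from Lemma~\ref{lem:marginal}, and discard the extra coordinates. In both models, the absolutely continuous laws that can be generated are thus exactly the marginals of $K$-semialgebraic probability densities.

\paragraph{Beta and Dirichlet.}
For rational $a,b>0$, the number $1/\Bfun(a,b)$ is a $\Q(\pi)$-period. Integer shifts of $a$ and $b$ multiply $\Bfun(a,b)$ by rationals, and $\Bfun(a,1)=1/a$, so it suffices to check this for $0<a,b<1$. If $a+b=1$, then $\Bfun(a,b)=\pi/\sin(\pi a)$. Otherwise the reflection formula gives
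\[
\frac1{\Bfun(a,b)}=\frac{1-a-b}{\cot(\pi a)+\cot(\pi b)}\cdot\frac{\Bfun(1-a,1-b)}{\pi}.
\]
Consequently, if $f$ is $\Q$-semialgebraic and $Z$ is an algebraic multiple of a product of integer powers of such Beta values, then $f/Z$ has an arithmetic one-liner over $\Q(\pi)$. So the single constant $\pi$ serves for every Beta, Dirichlet and Student law with rational parameters, and for the uniform law on every unit $\ell_p$ ball with rational $p$. For $\BetaD(a,b)$ with $\min(a,b)<1$, the algebraic version of this statement can already be read off from \cite{greaves1}.

\paragraph{Removing $\pi$.}
Fix a rational $0<a<1$. The normalizing constants of $\BetaD(a,1-a)$, the standard Cauchy law, and the uniform law on the unit disc are algebraic multiples of $\pi$. Each of these laws therefore has an arithmetic, or algebraic, one-liner over $\Q$ if and only if $1/\pi$ is a period.

\paragraph{The conjectural picture.}
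Assume Grothendieck's period conjecture, as stated in Appendix~\ref{sec:units}. Theorem~\ref{thm:main} and Proposition~\ref{prop:units} then show that, for $\Q$-semialgebraic $f$, the density $f/Z$ has a one-liner over $\Q$ in either model if and only if $Z$ is algebraic. For positive nonintegral rationals $a$ and $b$, the number $\Bfun(a,b)$ is transcendental \cite{schneider}. Under the conjecture, Theorem~\ref{thm:two} therefore holds for every number of uniforms.

\begin{thebibliography}{99}

\bibitem{bcr} J. Bochnak, M. Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{bhsv} G. Bodn\'ar, H. Hauser, J. Schicho, and O. Villamayor. Plain varieties. \emph{Bull. Lond. Math. Soc.}, 40:965--971, 2008.

\bibitem{clr} G. Comte, J.-M. Lion, and J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. \emph{Illinois J. Math.}, 44:884--888, 2000.

\bibitem{cp} R. Cranley and T. N. L. Patterson. Randomization of number theoretic methods for multiple integration. \emph{SIAM J. Numer. Anal.}, 13:904--914, 1976.

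\bibitem{devroye96} L. Devroye. Random variate generation in one line of code. In \emph{Proceedings of the 1996 Winter Simulation Conference}, pages 265--272, 1996.

\bibitem{devroye26} L. Devroye. The acceptance-complement method revisited. arXiv:2607.21275, 2026.

\bibitem{fps} P. Flajolet, M. Pelletier, and M. Soria. On Buffon machines and numbers. In \emph{Proceedings of SODA 2011}, pages 172--183, 2011.

\bibitem{greaves1} D. Greaves. Extended one-liners for the Beta, Gamma, and Dirichlet distributions with shape parameters below one. arXiv:2604.11199, 2026.

\bibitem{greaves2} D. Greaves. Extended one-liners for the Gamma, Poisson, and Binomial distributions. arXiv:2609.11539, 2026.

\bibitem{gromov} M. Gromov. Oka's principle for holomorphic sections of elliptic bundles. \emph{J. Amer. Math. Soc.}, 2:851--897, 1989.

\bibitem{hironaka} H. Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero, I, II. \emph{Ann. of Math.}, 79:109--326, 1964.

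\bibitem{hms} A. Huber and S. M\"uller-Stach. \emph{Periods and Nori Motives}. Springer, 2017.

\bibitem{hw} A. Huber and G. W\"ustholz. \emph{Transcendence and Linear Relations of 1-Periods}. Cambridge University Press, 2022. arXiv:1805.10104.

\bibitem{johnk} M. D. J\"ohnk. Erzeugung von betaverteilten und gammaverteilten Zufallszahlen. \emph{Metrika}, 8:5--15, 1964.

\bibitem{kz} M. Kontsevich and D. Zagier. Periods. In \emph{Mathematics Unlimited: 2001 and Beyond}, pages 771--808. Springer, 2001.

\bibitem{kp} R. A. Kronmal and A. V. Peterson, Jr. A variant of the acceptance-rejection method for computer generation of random variables. \emph{J. Amer. Statist. Assoc.}, 76:446--451, 1981.

\bibitem{rosenlicht} M. Rosenlicht. Toroidal algebraic groups. \emph{Proc. Amer. Math. Soc.}, 12:984--988, 1961.

\bibitem{schneider} T. Schneider. Zur Theorie der Abelschen Funktionen und Integrale. \emph{J. Reine Angew. Math.}, 183:110--128, 1941.

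\bibitem{viusos} J. Viu-Sos. A semi-canonical reduction for periods of Kontsevich--Zagier. \emph{Int. J. Number Theory}, 17:147--174, 2021.

\bibitem{waldschmidt} M. Waldschmidt. Transcendence of periods: the state of the art. \emph{Pure Appl. Math. Q.}, 2:435--463, 2006.

\bibitem{wustholz} G. W\"ustholz. Algebraic groups, Hodge theory, and transcendence. In \emph{Proceedings of the International Congress of Mathematicians (Berkeley, 1986)}, pages 476--483. AMS, 1987.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{A Three-Uniform Generator with a Different Constant}
\label{sec:three}

The following arithmetic one-liner generates $\BetaD(\frac12,\frac12)$. Its constants are rational numbers and $c=\pi\log2$.

\begin{algorithm}[H]
\caption{$\BetaD(\frac12,\frac12)$ generator with constant $c=\pi\log2$}
\label{alg:three}
\begin{algorithmic}[1]
\State $U_1,U_2,U_3\overset{\mathrm{i.i.d.}}{\sim}\Unif(0,1)$
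\State $W\gets 6/\bigl(c(1+U_2)(2-U_2)\bigr)$
\State $A\gets W/(1+U_1^2)-1/2$
\State $X\gets U_1$ if $U_3\le A$, else $X\gets(U_3-A)/(1-A)$
\State \textbf{return} $4X^2/(1+X^2)^2$
\end{algorithmic}
\end{algorithm}

Since $\int_0^1\mathrm dy/((1+y)(2-y))=\frac23\log2$, we have $\E W=4/\pi$. The bounds $2<c<8/3$ and $2\le(1+U_2)(2-U_2)\le9/4$ give $1<W<3/2$, so $0<A<1$. The first branch of line 4 contributes $\frac4{\pi(1+x^2)}-\frac12$ to the density of $X$ on $(0,1)$, and has probability $\frac12$. On the second branch, $X$ is uniform. Hence $X$ has density $\frac4{\pi(1+x^2)}$. So $\Theta=\arctan X$ is uniform on $(0,\pi/4)$, and the output $\sin^2(2\Theta)$ is $\BetaD(\frac12,\frac12)$.

If $\pi\log2$ were algebraic, Algorithm~\ref{alg:three} would be an algebraic one-liner over $\Q$. Extending Theorem~\ref{thm:two} to three uniforms would therefore prove that $\pi\log2$ is transcendental, which to our knowledge is open.

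\subsection{Invertible Periods}
\label{sec:units}

For a Nori motive $M$ over $\Q$, the comparison between de Rham and singular cohomology is a complex point $\varpi$ of a torsor $\mathcal T$ over $\Q$ under the motivic Galois group $G$ of $M$. By \emph{Grothendieck's period conjecture} we mean that, for every $M$, no nonzero regular function on $\mathcal T$ defined over $\Q$ vanishes at $\varpi$ \cite[Chapter 13]{hms}. The following consequence is folklore. Theorems~\ref{thm:main} and~\ref{thm:two} do not depend on it.

\begin{proposition}
\label{prop:units}
Assume Grothendieck's period conjecture. If $Z$ and $1/Z$ are both periods, then $Z$ is algebraic.
\end{proposition}

\begin{proof}
Every period is a period of an effective motive. Every effective motive is a successive extension of subquotients of motives $H^i(Y)$, with $Y$ smooth and projective and $i\ge0$ \cite[Chapters 10--12]{hms}. Take $M$ to be the sum of effective motives for $Z$ and $1/Z$ and of the finitely many $H^i(Y)$ involved.

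Then $Z=z(\varpi)$ and $1/Z=z'(\varpi)$ for matrix coefficients $z,z'$ defined over $\Q$. The conjecture gives $zz'=1$ on $\mathcal T$. A nowhere vanishing regular function on a connected algebraic group is a constant times a character \cite{rosenlicht}. On the identity component $G^\circ_{\CC}$ we therefore have $z(g\varpi)=\chi(g)Z$ and $z'(g\varpi)=\chi(g)^{-1}/Z$ for a character $\chi$.

So $\chi$ and $\chi^{-1}$ are subquotients of some $H^i(Y)_{\CC}$ and $H^{i'}(Y')_{\CC}$. Deligne's splitting of mixed Hodge structures gives a cocharacter of $G^\circ_{\CC}$ that acts on $H^i(Y)$ with weight $i$. Hence $i+i'=0$, and so $i=0$. The group $G$ acts on $H^0(Y)$ through a finite quotient, so $\chi$ is trivial. Thus $z$ equals $Z$ on a whole connected component of $\mathcal T_{\CC}$. That component has a $\overline\Q$-point, so $Z$ is algebraic.
\end{proof}

\end{document}
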